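# Mathematical programs with nonconvex systems of equilibrium constraints: a sharp existence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove the existence of feasible points and optimal solutions for mathematical programs with arbitrarily many equilibrium constraints and nonconvex upper-level constraints. The upper-level variables range over compact spaces, the lower-level variables range over convex subsets of locally convex spaces, and the data satisfy the usual semicontinuity conditions. To each variable we attach a feedback number $\kappa$, the largest flow that can circulate through it in the dependency network of the program, with dimensions as capacities. For Lin's programs of type I with lower-level problems of Ky Fan type, it suffices that each upper-level constraint set be nonempty and have vanishing reduced cohomology in degrees below $\kappa$. This threshold is optimal for every network and every upper-level variable. We also obtain results for nonconvex bilevel programs and for sparse feasible points.

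**Keywords** Mathematical program with system of equilibrium constraints · Bilevel program · Acyclic set · Feedback number · Hopf trace formula

## 1 Introduction

Let $I$ and $J$ be disjoint index sets of any cardinality. For $i\in I$ let $X_i$ be a nonempty compact space, and for $j\in J$ let $Y_j$ be a nonempty convex subset of a locally convex space. All spaces are Hausdorff. Put $X=\prod_i X_i$, $Y=\prod_j Y_j$ and $Z=X\times Y$. Given functions $h,g_i:Z\to\mathbb R$ and $f_j:Z\times Y_j\to\mathbb R$, and multivalued maps $T_j:X\multimap Y_j$, consider the following program.

(P): $\min h(z)$ over $z=(x,y)\in Z$ such that $g_i(z)\ge0$ for all $i\in I$, and
$$y_j\in T_j(x),\qquad f_j(z,v)\ge 0\quad\text{for all }v\in T_j(x)\text{ and all }j\in J .$$

When $J$ is a copy of $I$ and no constraint involves another variable of its own level, (P) becomes the program of type I introduced by Lin [10].

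MPSEC I: $\min h(x,y)$ such that, for all $i\in I$, $g_i(x_i,y)\ge0$, $y_i\in T_i(x)$ and
$$f_i(x,y_i,v)\ge0\quad\text{for all }v\in T_i(x).$$

The choice $f_i(x,y_i,v)=\varphi_i(x,v)-\varphi_i(x,y_i)$ gives a bilevel program.

BLSEC: $\min h(x,y)$ such that, for all $i\in I$, $g_i(x_i,y)\ge0$ and $y_i$ minimizes $\varphi_i(x,\cdot)$ on $T_i(x)$.

Lin [10, Theorems 3.1 and 3.2] proved that MPSEC I has a solution under semicontinuity and convexity assumptions. In particular, he requires each $X_i$ to be convex and each $g_i(\cdot,y)$ to be quasiconcave, so that the sets
$$A_i(y)=\{u\in X_i: g_i(u,y)\ge0\}$$
are convex.

The replacement of convex sets by acyclic ones in such theorems goes back to Eilenberg and Montgomery [4], Begle [1] and Debreu [3]. For later results on families of acyclic maps see Park [12] and O'Regan [11], and for compositions through nonconvex spaces see Górniewicz [7]. Acyclicity there means vanishing in all degrees. For a single map it is also known that a bounded range of degrees suffices, the bound being the dimension of a space through which the whole map passes; see, e.g., Valov [15]. For a system, that dimension generally grows with the number of variables.

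Our aim is to find how much acyclicity each individual constraint needs. The answer is its feedback number $\kappa_i$ (Definition 2.2), which can be small even when there are infinitely many variables, some of infinite dimension. Under Lin's semicontinuity assumptions and Ky Fan conditions on the lower level, MPSEC I is solvable whenever the sets $A_i(y)$ are nonempty and have no reduced cohomology in degrees below $\kappa_i$ (Theorem 4.1). The spaces $X_i$ need no convexity, and connectedness of $A_i(y)$ suffices when $\kappa_i=1$. No $\kappa_i$ can be lowered, on any network (Theorem 4.2). Both statements follow from the corresponding results for (P) in Sect. 3.

Our tools are chain approximation, which is classical (see [1, 4, 14]), and the Hopf trace formula. The new step is to arrange the trace so that each nonzero term defines an integer circulation in the dependency network. The approximation of a constraint then matters only in degrees up to its feedback number. Cycles of dependency graphs have been used before in related questions: in Robert's theorem on networks without cycles (see [6]), and in Datta's count of the solutions of generic multilinear systems [2].

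## 2 Preliminaries

We abbreviate upper and lower semicontinuous to u.s.c. and l.s.c. A multivalued map is continuous if it is both, and closed if its graph is closed. A u.s.c. map with compact values is closed and sends compact sets to compact sets. The convex hull is denoted by $\operatorname{co}$. All chains, homology and cohomology have coefficients in one fixed field $\mathbb F$.

**Definition 2.1** Let $m\in\{0,1,\dots,\infty\}$. A compact space is *acyclic below $m$* if it is nonempty and its reduced Čech cohomology vanishes in all degrees $k$ with $0\le k<m$.

For $m=0$ this means nonempty, and for $m=1$ it means nonempty and connected. The sphere $S^m$ is acyclic below $m$. Nonempty compact convex sets are acyclic below $\infty$.

**Definition 2.2** A *network* consists of a set $W$ of nodes, sets $N(w)\subseteq W$, and capacities $d_w\in\{1,2,\dots,\infty\}$ for $w\in W$. There is an arc $u\to w$ when $u\in N(w)$. A *cycle* is a finite directed cycle without repeated nodes; a loop counts as a cycle. The *feedback number* $\kappa_w$ is the supremum of the integers $m\ge 0$ for which there are $m$ cycles through $w$, not necessarily distinct, such that each node $u$ lies on at most $d_u$ of them.

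Clearly
$$\kappa_w\le\sum_{u\in S}d_u\quad\text{whenever $S\subseteq W$ meets every cycle through }w. \tag{1}$$
A space *fits* the capacity $d$ if $d=\infty$ or the space is homeomorphic to a subset of $\mathbb R^d$. For a family of spaces $(Z_w)$ and $S\subseteq W$, we write $Z_S=\prod_{w\in S}Z_w$ and $z_S=(z_w)_{w\in S}$. An empty product is a point.

For a finite set $\lambda$ of coordinates of a cube, put $|a-b|_\lambda=\max_{l\in\lambda}|a_l-b_l|$, with $\max\emptyset=0$. The corresponding distance to a set is $\operatorname{dist}_\lambda$. Let $G(\lambda,n)$ be the cellular chain complex of the cubical grid of mesh $1/n$ on $[0,1]^\lambda$. Cells are taken closed. This complex has the homology of a point, and $G(\lambda\cup\lambda',n)=G(\lambda,n)\otimes G(\lambda',n)$ for disjoint $\lambda,\lambda'$. A cell *occurs* in a chain if its coefficient is nonzero. All chain maps are required to preserve the augmentation.

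We use the acyclic carrier theorem [9]. In particular, a chain map from a cellular subcomplex into $G(\lambda,n)$ extends to the whole complex. We also need the following standard facts.

**Theorem 2.1** (Hopf; see [9]) *If a finite-dimensional augmented chain complex has the homology of a point, then every chain map $\Phi$ of it into itself satisfies $\sum_k(-1)^k\operatorname{tr}\Phi_k=1$.*

**Lemma 2.1** *Let $\Theta$ be any set, let $A\subseteq[0,1]^\Theta$ be compact and acyclic below $m<\infty$, and let $O\supseteq A$ be open. There is an open set $O'$ with $A\subseteq O'\subseteq O$ such that the inclusion $O'\to O$ induces zero on reduced singular homology in degrees $0\le k<m$.*

*Proof* Consider the neighborhoods of $A$ of the form $B\times[0,1]^{\Theta\setminus\theta}$, where $\theta$ is finite and $B$ is a finite union of closed boxes. They form a neighborhood base of $A$. Each is compact and homotopy equivalent to a compact polyhedron, so its Čech and singular cohomology agree and are finite-dimensional. By continuity of Čech cohomology [5, Chap. X], the direct limit of these groups is the cohomology of $A$.

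Take such a neighborhood $L\subseteq O$. There is then a smaller one $L'$ for which $\tilde H^k(L)\to\tilde H^k(L')$ is zero for all $k<m$. By duality over $\mathbb F$, the interior of $L'$ serves as $O'$. ∎

**Lemma 2.2** *Let $\nu$ be finite. There is a chain map $\chi$ from the singular complex of $[0,1]^\nu$ to $G(\nu,n)$ with the following property. If a cell $\sigma$ occurs in $\chi(c)$, then some point $b$ of the support of $c$ satisfies $|b-s|_\nu\le2/n$ for all $s\in\sigma$.*

*Proof* Subdivision gives a chain map, which does not enlarge supports, into the subcomplex generated by the singular simplices of diameter less than $1/n$ [8, proof of Proposition 2.21]. To such a simplex assign the smallest product of intervals with endpoints in $\frac1n\mathbb Z$ that contains its image. This is an acyclic carrier. Compose the subdivision map with a chain map carried by it. ∎

## 3 Nonconvex programs with systems of equilibrium constraints of general type

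This section treats the program (P). We begin with two lemmas and a fixed point theorem. The first lemma is a form of the Vietoris–Begle construction.

**Lemma 3.1** *Let $D\subseteq[0,1]^\Lambda$ and $\Gamma$ be nonempty compact spaces, and let $\nu$ be a finite set. Let $p:\Gamma\to D$ and $q:\Gamma\to[0,1]^\nu$ be continuous, with $p^{-1}(t)$ acyclic below $m<\infty$ for every $t\in D$. Let $\mu\subseteq\Lambda$ be finite and $\varepsilon>0$.*

*Then there are a finite set $\lambda$ with $\mu\subseteq\lambda\subseteq\Lambda$ and a number $\delta>0$ such that, for every finite $\lambda'$ with $\lambda\subseteq\lambda'\subseteq\Lambda$ and every $n\ge1/\delta$, some chain map $\phi:G(\lambda',n)\to G(\nu,n)$ has the following property. If a cell $\tau$ satisfies*
$$\dim\tau\le m,\qquad \operatorname{dist}_\lambda(t,D)<\delta\ \text{ for all }t\in\tau, \tag{2}$$
*and $\sigma$ occurs in $\phi(\tau)$, then there is $\gamma\in\Gamma$ with*
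$$|p(\gamma)-t|_\mu<\varepsilon\ \text{ for all }t\in\tau,\qquad |q(\gamma)-s|_\nu<\varepsilon\ \text{ for all }s\in\sigma. \tag{3}$$

*Proof* Embed $\Gamma$ in a cube $\Omega=[0,1]^\Theta$, where $\Theta$ contains disjoint copies of $\Lambda$ and $\nu$, so that $p$ and $q$ are restrictions of coordinate projections. We write $q$ also for the projection defined on all of $\Omega$.

A *gauge* is a pair $\alpha=(\theta,r)$ with $\theta\subseteq\Theta$ finite and $r>0$. The gauge $(\theta',r')$ is *finer* than $(\theta,r)$ if $\theta'\supseteq\theta$ and $r'\le r$. For $t\in[0,1]^\Lambda$ define the open set
$$U_\alpha(t)=\{\omega\in\Omega:\ |\omega-\gamma|_\theta<r\text{ and }|p(\gamma)-t|_{\theta\cap\Lambda}<r\text{ for some }\gamma\in\Gamma\}.$$

*Claim.* For each $\alpha$ there is a finer $\beta$ such that, for every $t$, the inclusion $U_\beta(t)\to U_\alpha(t)$ induces zero on reduced homology in degrees $0\le k<m$.

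Suppose that each finer $\beta$ fails at some point $t_\beta$. Then $U_\beta(t_\beta)\neq\emptyset$, so a subnet of $(t_\beta)$ converges to a point $t\in D$. Apply Lemma 2.1 to $A=p^{-1}(t)$ and $O=\{\omega:\operatorname{dist}_\theta(\omega,A)<r\}$ to obtain $O'$.

Along the subnet, $O\subseteq U_\alpha(t_\beta)$ eventually. Also $U_\beta(t_\beta)\subseteq O'$ eventually. Indeed, otherwise a further subnet of points $\omega_\beta\in U_\beta(t_\beta)\setminus O'$ would converge to a point outside $O'$, and the definition of $U_\beta$ forces this limit to lie in $p^{-1}(t)$. Thus the inclusion eventually factors through $O'\to O$. This contradiction proves the claim.

Put $\alpha_m=(\mu\cup\nu,\varepsilon/4)$. For $k=m,\dots,1$, let $\beta_k=(\theta_k,r_k)$ be given by the claim for $\alpha_k$, and put $\alpha_{k-1}=(\theta_k,r_k/2)$. Write $\alpha_0=(\theta_0,\delta)$ and set $\lambda=\theta_0\cap\Lambda$. Then $\delta\le\varepsilon/4$ and $\delta\le r_k/2$ for $1\le k\le m$.

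Let $\lambda'$ and $n$ be as in the statement. The cells satisfying (2) form a subcomplex. Choose a point $t_\tau$ in each of them, and extend it by zeros to a point of $[0,1]^\Lambda$. We construct a chain map $\psi$ from this subcomplex to the singular complex of $\Omega$ such that $\psi(\tau)$ is supported in $U_{\alpha_k}(t_\tau)$ when $\dim\tau=k$.

For a vertex $\tau$, the set $U_{\alpha_0}(t_\tau)$ is nonempty by (2), and we let $\psi(\tau)$ be one of its points. Now let $\dim\tau=k\ge1$. Each facet $\rho$ of $\tau$ satisfies $|t_\rho-t_\tau|_{\lambda'}\le1/n\le r_k/2$, so $U_{\alpha_{k-1}}(t_\rho)\subseteq U_{\beta_k}(t_\tau)$. Hence $\psi(\partial\tau)$ is a reduced $(k-1)$-cycle in $U_{\beta_k}(t_\tau)$. By the claim it bounds a chain in $U_{\alpha_k}(t_\tau)$, which we take as $\psi(\tau)$.

Put $\phi=\chi\circ q_\#\circ\psi$, with $\chi$ from Lemma 2.2, and extend $\phi$ arbitrarily to a chain map on $G(\lambda',n)$. Suppose that $\tau$ satisfies (2) and $\sigma$ occurs in $\phi(\tau)$. Then some $\omega\in U_{\alpha_m}(t_\tau)$ satisfies $|q(\omega)-s|_\nu\le2/n\le\varepsilon/2$ for all $s\in\sigma$. By the definition of $U_{\alpha_m}$, there is $\gamma\in\Gamma$ with $|q(\omega)-q(\gamma)|_\nu<\varepsilon/4$ and $|p(\gamma)-t_\tau|_\mu<\varepsilon/4$. This $\gamma$ satisfies (3). ∎

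The next lemma contains the main argument.

**Lemma 3.2** *Let $W$ be a finite network and let $C\subseteq W$ meet every cycle. For $w\in W$ let $D_w\subseteq[0,1]^{\Lambda_w}$ be nonempty and compact, with $|\Lambda_w|\le d_w$ if $d_w<\infty$. For $w\in C$ assume that $\Lambda_w$ is finite and $D_w=[0,1]^{\Lambda_w}$. Let $\Gamma_w$ be compact, and let $p_w:\Gamma_w\to D_{N(w)}$ and $q_w:\Gamma_w\to D_w$ be continuous, with every fiber of $p_w$ acyclic below $\kappa_w$. Then there are $\gamma_w\in\Gamma_w$ such that*
$$p_w(\gamma_w)=(q_u(\gamma_u))_{u\in N(w)}\quad\text{for all }w\in W.$$

*Proof* Take the sets $\Lambda_w$ pairwise disjoint. Fix $\varepsilon>0$ and finite sets $\mu_u\subseteq\Lambda_u$, and put $\mu^w=\bigcup_{u\in N(w)}\mu_u$. Since $\prod_w\Gamma_w$ is compact, it suffices to find points with
$$|p_w(\gamma_w)-(q_u(\gamma_u))_{u\in N(w)}|_{\mu^w}\le2\varepsilon\quad\text{for all }w. \tag{4}$$

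*Step 1: chain approximations.* For each node $w$ we shall choose a finite set $\nu_w$ with $\mu_w\subseteq\nu_w\subseteq\Lambda_w$, and a number $\varepsilon_w\in(0,\varepsilon]$. As soon as these are chosen, we apply Lemma 3.1 to $p_w$ and the $\nu_w$-coordinates of $q_w$, with $\mu^w$, $\varepsilon_w$ and
$$m_w=\min\{\kappa_w,|\nu_w|\}.$$
This gives $\lambda_w$ and $\delta_w$.

Treat the nodes $w\in C$ first, with $\nu_w=\Lambda_w$ and $\varepsilon_w=\varepsilon$. The set $W\setminus C$ contains no cycle. Its nodes can therefore be treated in an order in which $u$ comes after every $w$ with $u\in N(w)$. When $u\notin C$ is reached, choose $\nu_u$ and $\varepsilon_u$ so that
$$\nu_u\supseteq\lambda_w\cap\Lambda_u,\qquad\varepsilon_u\le\delta_w\qquad\text{whenever }u\in N(w). \tag{5}$$

Take $n\ge\max_w1/\delta_w$ and put $G_u=G(\nu_u,n)$. Lemma 3.1, with $\lambda'=\bigcup_{u\in N(w)}\nu_u$, gives chain maps
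$$\phi_w:\bigotimes_{u\in N(w)}G_u\to G_w .$$

*Step 2: the trace.* For each $u$, the acyclic carrier $\sigma\mapsto\sigma\times\dots\times\sigma$ yields a chain map
$$\Delta_u:G_u\to\bigotimes_{w:\,u\in N(w)}G_u .$$
An empty tensor product is $\mathbb F$ in degree zero. The target of $\bigotimes_u\Delta_u$ and the source of $\bigotimes_w\phi_w$ both have one factor $G_u$ for each arc $u\to w$. Let $\Pi$ be the chain isomorphism that rearranges these factors, with the usual signs, and put
$$\Phi=\Big(\bigotimes_w\phi_w\Big)\circ\Pi\circ\Big(\bigotimes_u\Delta_u\Big).$$

This is a chain map of $\bigotimes_uG_u$ into itself. By Theorem 2.1, some cell $\prod_u\sigma_u$ occurs in its own image. Expanding $\Phi$, we find a face $\tau_{uw}$ of $\sigma_u$ for each arc $u\to w$ such that:

- $\prod_{w:\,u\in N(w)}\tau_{uw}$ occurs in $\Delta_u(\sigma_u)$ for every $u$;
- $\sigma_w$ occurs in $\phi_w(\tau_w)$ for every $w$, where $\tau_w=\prod_{u\in N(w)}\tau_{uw}$.

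*Step 3: the circulation.* Since $\Delta_u$ and $\phi_u$ preserve degrees, every node $u$ satisfies
$$\sum_{w:\,u\in N(w)}\dim\tau_{uw}=\dim\sigma_u=\sum_{u'\in N(u)}\dim\tau_{u'u}.$$
So the numbers $\dim\tau_{uw}$ form a nonnegative integer circulation. By repeatedly subtracting a cycle contained in its support, we write it as a sum of cycles. Node $u$ lies on exactly $\dim\sigma_u$ of these cycles, and $\dim\sigma_u\le|\nu_u|\le d_u$. Retaining only the cycles through a given node $w$ shows that $\dim\sigma_w\le\kappa_w$. Therefore
$$\dim\tau_w=\dim\sigma_w\le m_w\quad\text{for all }w .$$

*Step 4: conclusion.* We show that each $\tau_w$ satisfies (2) for the data of node $w$. Only the distance condition remains to be checked.

Suppose that (2) holds for $\tau_u$ for every $u\in N(w)\setminus C$. For such $u$, (3) and (5) give $\operatorname{dist}_{\nu_u}(s,D_u)<\delta_w$ for all $s\in\sigma_u$. For $u\in C$ this distance is zero. Since $\tau_{uw}\subseteq\sigma_u$, condition (2) follows for $\tau_w$. As $W\setminus C$ contains no cycle, induction now proves (2) for all $w\notin C$, and then for all $w\in C$.

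Choose $\gamma_w$ according to (3) for the pair $\tau_w,\sigma_w$. Any $t\in\tau_w$ satisfies $|p_w(\gamma_w)-t|_{\mu^w}<\varepsilon$. Its component $t_u$ lies in $\sigma_u$, so $|q_u(\gamma_u)-t_u|_{\mu_u}<\varepsilon$ for $u\in N(w)$. This proves (4). ∎

**Theorem 3.1** *Let $W$ be a network of any cardinality and let $C\subseteq W$ meet every cycle. For each $w\in W$ assume the following:*

(1) *$Z_w$ is a nonempty space that fits $d_w$; it is a convex subset of a locally convex space if $w\in C$, and it is compact if $w\notin C$;*

(2) *$F_w:Z_{N(w)}\multimap Z_w$ is closed and takes its values in a compact set $K_w\subseteq Z_w$;*

(3) *every value of $F_w$ is acyclic below $\kappa_w$.*

*Then there is $\bar z\in Z_W$ with $\bar z_w\in F_w(\bar z_{N(w)})$ for all $w\in W$.*

*Proof* We may take $K_w=Z_w$ for $w\notin C$. Fix $a\in\prod_wK_w$. Let $W_0\subseteq W$ be finite, and for $w\in W_0\cap C$ let $U_w$ be a convex symmetric open neighborhood of zero.

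For $w\in W_0\cap C$, cover $K_w$ by finitely many translates of $U_w$ centered in $K_w$. A subordinate partition of unity gives a Schauder projection $\pi_w:K_w\to P_w$, where $P_w\subseteq Z_w$ is the convex hull of the centers and $\pi_w(k)-k\in U_w$ for all $k$. The polytope $P_w$ is homeomorphic to a cube, whose dimension is at most $d_w$ by invariance of domain.

For $w\in W_0\setminus C$, let $P_w=Z_w$ and let $\pi_w$ be the identity. This space embeds in a cube, which can be taken of dimension $d_w$ if $d_w$ is finite.

For $w\in W_0$ define
$$\Gamma_w=\{(t,k)\in P_{N(w)\cap W_0}\times K_w:\ k\in F_w(t,a_{N(w)\setminus W_0})\},$$
with $p_w(t,k)=t$ and $q_w(t,k)=\pi_w(k)$. The space $\Gamma_w$ is compact. Passing to the subnetwork on $W_0$ does not increase feedback numbers, so Lemma 3.2 applies. It gives $k\in\prod_wK_w$ and $z\in Z_W$, both equal to $a$ outside $W_0$, such that
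$$z_w=\pi_w(k_w),\qquad k_w\in F_w(z_{N(w)})\qquad(w\in W_0).$$

Let $W_0$ increase and the $U_w$ shrink. A subnet of the points $k$ converges to some $\bar z$, and the corresponding points $z$ have the same limit. The conclusion follows because each $F_w$ is closed. ∎

We return to (P). Put $W=I\cup J$, $Z_i=X_i$ and $Z_j=Y_j$. A *network for* (P) is a network on $W$ without loops such that:

- each $Z_w$ fits $d_w$;
- the data of each node $w$, namely $g_w$ or the pair $T_w,f_w$, depend on $z$ only through $z_{N(w)\cup\{w\}}$.

Such a network always exists: take all arcs between distinct nodes, and infinite capacities.

Let $M_w\subseteq Z$ be the set of points that satisfy the constraints with index $w$. The feasible set is $M=\bigcap_wM_w$. The *response set* of $w$ is
$$R_w(z)=\{u\in Z_w:(z_{W\setminus\{w\}},u)\in M_w\},$$
and it depends only on $z_{N(w)}$. We call $j\in J$ a *Ky Fan node* if $T_j$ has convex values and
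$$y_j\notin\operatorname{co}\{v\in T_j(x):f_j(z,v)<0\}\quad\text{for all }z=(x,y)\in Z. \tag{6}$$
Condition (6) holds if $f_j(z,\cdot)$ is quasiconvex and $f_j(z,y_j)\ge0$ for all $z$.

**Theorem 3.2** *Let a network for* (P) *be given, and assume the following:*

(1) *all $g_i$ and $f_j$ are u.s.c., and all $T_j$ are continuous with nonempty compact values;*

(2) *every cycle contained in $I$ has a node $i$ for which $X_i$ is a convex subset of a locally convex space;*

(3) *for each node $w$ that is not a Ky Fan node, $R_w(z)$ is acyclic below $\kappa_w$ for all $z\in Z$.*

*Then $M$ is nonempty and compact. If $h$ is l.s.c., then* (P) *has a solution.*

*Proof* Put $K_i=X_i$ and $K_j=T_j(X)$. These sets are compact.

Suppose that $v\in T_j(x)$ and $f_j(z,v)<0$. By assumption (1), there are a closed convex neighborhood $B$ of $v$ and an open neighborhood $O$ of $z$ such that
$$T_j(x')\cap B\ne\emptyset\quad\text{and}\quad f_j(z',\cdot)<0\ \text{ on }T_j(x')\cap B\qquad\text{for all }z'=(x',y')\in O. \tag{7}$$
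We may take $O$ to be determined by the coordinates in $N(j)\cup\{j\}$. Since $T_j$ is closed, (7) shows that $M_j$ is closed. Each $M_i$ is closed as well. Hence all the maps $R_w$ are closed, and $M\subseteq\prod_wK_w$ is compact. It remains to prove that $M\neq\emptyset$.

Assume that $M=\emptyset$. Let $J_0$ be the set of Ky Fan nodes, and consider the compact set
$$M'=\{z\in Z:\ z\in M_w\text{ for }w\notin J_0,\ \ y_j\in T_j(x)\text{ for }j\in J_0\}.$$
Each $z\in M'$ admits $j\in J_0$, $B$ and $O$ as in (7). By complete regularity there is a continuous function $\xi\ge0$ on $Z$ that depends only on the coordinates in $N(j)\cup\{j\}$, is positive at $z$, and vanishes outside $O$. By compactness, choose finitely many such triples $(j_l,B_l,\xi_l)$ with $\sum_l\xi_l>0$ on $M'$.

For $j\in J_0$ put $s_j=\sum_{l:\,j_l=j}\xi_l$ and
$$F_j(z)=\begin{cases}T_j(x),&s_j(z)=0,\\[4pt] \displaystyle\sum_{l:\ j_l=j,\ \xi_l(z)>0}\frac{\xi_l(z)}{s_j(z)}\,\big(T_j(x)\cap B_l\big),&s_j(z)>0.\end{cases}$$
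Each value is a nonempty compact convex subset of $T_j(x)$.

To see that $F_j$ is closed, let $z^\alpha\to z$ and $u^\alpha\to u$ with $u^\alpha\in F_j(z^\alpha)$. If $s_j(z)=0$, then $u\in T_j(x)=F_j(z)$. Otherwise we may eventually write
$$u^\alpha=\sum_{l:\,j_l=j}\frac{\xi_l(z^\alpha)}{s_j(z^\alpha)}v_l^\alpha,$$
where $v_l^\alpha\in T_j(x^\alpha)$, and $v_l^\alpha\in B_l$ whenever $\xi_l(z^\alpha)>0$. Along a subnet, each $v_l^\alpha$ converges in $K_j$ to some $v_l\in T_j(x)$, and $v_l\in B_l$ whenever $\xi_l(z)>0$. Thus $u\in F_j(z)$.

Put $F_w=R_w$ for $w\notin J_0$, and add a loop at each node of $J_0$. The loops do not change the cycles through the other nodes, so those nodes keep their feedback numbers. Let $C$ consist of $J$ and the nodes $i$ for which $X_i$ is a convex subset of a locally convex space. By assumption (2), $C$ meets every cycle.

Theorem 3.1 now gives $\bar z$ with $\bar z_w\in F_w(\bar z)$ for all $w$. Then $\bar z\in M'$, so $s_j(\bar z)>0$ for some $j\in J_0$. By (7), $\bar y_j$ is a convex combination of points $v\in T_j(\bar x)$ with $f_j(\bar z,v)<0$. This contradicts (6). ∎

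*Remark* Condition (6), and the idea of replacing it by a convex-valued map, come from the theory of abstract economies; see Shafer and Sonnenschein [13]. The contribution of Theorem 3.2 is the range of degrees in assumption (3).

The next theorem shows that this range cannot be shortened at any node, and that assumption (2) cannot be waived for any cycle. Part (a) routes the familiar map $t\mapsto-t/\|t\|$ around the network.

**Theorem 3.3** *Let any network without loops on $I\cup J$ be given.*

(a) *Let $w$ be a node and let $m$ be an integer with $1\le m\le\kappa_w$. There is an infeasible program* (P) *with this network, with continuous data and with finite-dimensional compact convex sets $Z_u$, in which $R_u$ is single-valued and linear for $u\ne w$, and every value of $R_w$ is a point or a sphere $S^{m-1}$. For $j\in J\setminus\{w\}$, the function $f_j(z,\cdot)$ is convex and vanishes at $y_j$.*

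(b) *Let $c$ be a cycle contained in $I$. There is an infeasible program* (P) *with this network, with continuous data and single-valued responses, in which $Z_u$ is convex for every $u$ outside $c$.*

*Proof* (a) Choose cycles $c_1,\dots,c_m$ through $w$ as in Definition 2.2. Put $L_u=\{l:u\text{ lies on }c_l\}$, so that $|L_u|\le d_u$. Let $Z_w$ be the Euclidean unit ball of $\mathbb R^m$, and let $Z_u=[-1,1]^{L_u}$ for $u\neq w$.

Define $\ell_u(z)\in[-1,1]^{L_u}$ by letting its $l$th coordinate be the $l$th coordinate of $z_{u'}$, where $u'$ is the predecessor of $u$ on $c_l$. Put
$$\varphi_u(z,v)=\|v-\ell_u(z)\|^2\quad(u\ne w),\qquad \varphi_w(z,v)=1-\|v\|^2+\|\ell_w(z)\|+\langle\ell_w(z),v\rangle .$$
For every node $u$, the minimum of $\varphi_u(z,\cdot)$ on $Z_u$ is zero. Set
$$g_i(z)=-\varphi_i(z,x_i),\qquad T_j\equiv Y_j,\qquad f_j(z,v)=\varphi_j(z,v)-\varphi_j(z,y_j).$$

Then $R_u(z)$ is the zero set of $\varphi_u(z,\cdot)$. For $u\ne w$ it equals $\{\ell_u(z)\}$. For $u=w$ it equals $\{-\ell_w(z)/\|\ell_w(z)\|\}$ if $\ell_w(z)\neq0$, and $S^{m-1}$ otherwise.

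At a feasible point, the $l$th coordinate is constant along $c_l$, so $\ell_w(z)=z_w$. But then $\varphi_w(z,z_w)=1+\|z_w\|>0$, a contradiction.

(b) Let $X_i=\{-1,1\}$ on $c$. Let every other $Z_u$ be a point, with trivial constraints. For $i$ on $c$ with predecessor $i'$, put $g_i=-|x_i-x_{i'}|$, except at one node, where $g_i=-|x_i+x_{i'}|$. These constraints are inconsistent. ∎

## 4 Nonconvex programs with systems of equilibrium constraints of type I

We now specialize to MPSEC I and label the nodes by the variables $x_i$ and $y_i$. A network is *bipartite* if each arc joins an $x$-node and a $y$-node. Every MPSEC I has a bipartite network. We write $\kappa_i$ and $\kappa_i'$ for the feedback numbers of $x_i$ and $y_i$.

**Theorem 4.1** *Let $I$ be any index set. For $i\in I$ let $X_i$ be a nonempty compact space and let $Y_i$ be a nonempty convex subset of a locally convex space. Let a bipartite network for* MPSEC I *be given, and assume the following for every $i\in I$:*

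(1) *$g_i$ and $f_i$ are u.s.c., and $T_i$ is continuous with nonempty compact convex values;*

(2) *$f_i(x,y_i,y_i)\ge0$ and $f_i(x,y_i,\cdot)$ is quasiconvex, for all $(x,y_i)\in X\times Y_i$;*

(3) *$A_i(y)$ is acyclic below $\kappa_i$ for all $y\in Y$.*

*Then the feasible set is nonempty and compact, and* MPSEC I *has a solution for every l.s.c. function $h$.*

*Proof* Every $y_i$ is a Ky Fan node, the response set of $x_i$ is $A_i(y)$, and no cycle consists only of $x$-nodes. Apply Theorem 3.2. ∎

*Remark* Theorem 4.1 contains Theorems 3.1 and 3.2 of [10], whose proofs also use the Hausdorff property. There each $A_i(y)$ is nonempty, compact and convex, so assumption (3) holds for every network. We do not need the convexity of $X_i$, the closedness of $Y_i$, or the quasiconcavity of $g_i(\cdot,y)$ and $f_i(x,\cdot,v)$.

**Theorem 4.2** *Fix a bipartite network and numbers $m_i\in\{0,1,\dots,\infty\}$ for $i\in I$. The following statements are equivalent.*

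(a) *Every* MPSEC I *with this network that satisfies assumptions* (1) *and* (2) *of Theorem* 4.1, *and whose sets $A_i(y)$ are acyclic below $m_i$, has a feasible point.*

(b) *$m_i\ge\kappa_i$ for every $i\in I$.*

*Proof* Theorem 4.1 shows that (b) implies (a). If $m_i<\kappa_i$ for some $i$, apply Theorem 3.3(a) at the node $x_i$ with $m=m_i+1$. Since the network is bipartite, the resulting program is of type I. It satisfies the hypotheses in (a), because $S^{m_i}$ is acyclic below $m_i$, and it is infeasible. ∎

The first corollary concerns constraint sets that are in general neither convex nor acyclic. Its dimension bound does not depend on the size of $I$, although every upper-level constraint may involve all of $y$.

**Corollary 4.1** *Let $T_i$ and $f_i$ satisfy assumptions* (1) *and* (2) *of Theorem* 4.1 *and depend on $x$ only through $x_i$. Let $Y_i\subseteq\mathbb R^k$ with $k\ge1$, let $X_i$ be the unit sphere of $\mathbb R^n$, and let $h$ be l.s.c. Suppose that the $i$th upper-level constraint is a system of $r$ equations*
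$$L_i(y)x_i=c_i(y),$$
*with $L_i$ and $c_i$ continuous, which has a solution in the closed unit ball for each $y\in Y$. If $n\ge k+r+1$, then* MPSEC I *has a solution.*

*Proof* Take $g_i(x_i,y)=-\|L_i(y)x_i-c_i(y)\|$. Choose the network in which the only arc leaving $x_i$ goes to $y_i$, all arcs from $y$-nodes to $x$-nodes are present, and $x_i$ and $y_i$ have capacities $n$ and $k$. Inequality (1) gives $\kappa_i\le k$. Each $A_i(y)$ is a point or a sphere of dimension at least $n-r-1\ge k$, so Theorem 4.1 applies. ∎

Small feedback numbers can also arise when all the original variables are infinite-dimensional.

**Corollary 4.2** *Let $b_i:X_i\to\mathbb R^{m_i}$ be continuous, with $m_i\geq 1$, and put $b(x)=(b_i(x_i))_{i\in I}$. Suppose that $T_i(x)=T_i'(b(x))$ and $f_i(x,y_i,v)=f_i'(b(x),y_i,v)$, with $T_i'$ continuous and $f_i'$ u.s.c. Then Theorem* 4.1 *holds with $m_i$ in place of $\kappa_i$.*

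*Proof* Adjoin upper-level variables $s_i\in b_i(X_i)$, of capacity $m_i$, with the constraints $-\|s_i-b_i(x_i)\|\ge0$. Let the lower level depend on $s$ through $T_i'$ and $f_i'$. The new responses are single-valued, and no cycle lies within the upper level. Every cycle through $x_i$ passes through $s_i$, so the feedback number of $x_i$ is at most $m_i$. Apply Theorem 3.2 and project the feasible set onto $X\times Y$. ∎

In the bilevel case the lower-level problems may be nonconvex as well.

**Corollary 4.3** *Let a bipartite network for* BLSEC *be given. Suppose that $h$ is l.s.c., each $g_i$ is u.s.c., each $\varphi_i$ is continuous, and each $T_i$ is continuous with nonempty compact values. Suppose also that, for all $i$, $x$ and $y$, the set $A_i(y)$ is acyclic below $\kappa_i$ and the set of minimizers of $\varphi_i(x,\cdot)$ on $T_i(x)$ is acyclic below $\kappa_i'$. Then* BLSEC *has a solution.*

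*Proof* These sets are the response sets, so Theorem 3.2 applies. ∎

Finally, the nonconvex theorem strengthens the conclusion for convex polyhedral constraints.

**Corollary 4.4** *Under the assumptions of Theorem* 4.1, *suppose that, for all $i$ in some subset $I_1\subseteq I$, the set $X_i$ is a polytope, $\kappa_i<\infty$, and each $A_i(y)$ is the intersection of a face of $X_i$ with at most $r_i$ closed half-spaces or hyperplanes. Then there is a feasible point at which, for all $i\in I_1$ simultaneously, $x_i$ lies in a face of $X_i$ of dimension at most $r_i+\kappa_i$.*

*Proof* Fix $i\in I_1$, and let $\Sigma_i$ be the union of the faces of $X_i$ of dimension at most $r_i+\kappa_i$. Fix $y$ and put $A=A_i(y)$.

Let $u$ be a relative interior point of a face $Q$ of $A$, and let $Q'$ be the smallest face of $X_i$ containing $u$. Let $H$ be the intersection of those of the at most $r_i$ defining hyperplanes that pass through $u$. A neighborhood of $u$ in $\operatorname{aff}(Q')\cap H$ lies in $A$, and hence in $Q$. Therefore $\dim Q'\le\dim Q+r_i$.

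It follows that $A\cap\Sigma_i$ is a union of faces of $A$ containing the $\kappa_i$-skeleton of $A$. Cohomology in degrees below $\kappa_i$ is determined by this skeleton, so $A\cap\Sigma_i$ is acyclic below $\kappa_i$. Now apply Theorem 4.1 with $g_i$ replaced by $\min\{g_i,-\operatorname{dist}(x_i,\Sigma_i)\}$ for $i\in I_1$. ∎

*Remark* If $X_i$ is a standard simplex, the resulting $x_i$ has at most $r_i+\kappa_i+1$ nonzero coordinates. If $X_i$ is a unit cube, it has at most $r_i+\kappa_i$ fractional coordinates.

For $r_i=0$ and $1\le\kappa_i<\infty$, the bound is attained. In the proof of Theorem 3.3(a), take $w=x_i$, $m=\kappa_i$, $Z_w=[-1,1]^m$ and $\varphi_w(z,v)=\|\ell_w(z)\|_1+\langle\ell_w(z),v\rangle$. The responses of $w$ are then faces of the cube, and feasibility forces $z_w=0$.
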